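# Size of multilayer networks for exact learning without overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden units a network needs to fit noisy real targets exactly while staying arbitrarily close to the rule that generated them. The network has one hidden layer of tanh units, linear outputs and unrestricted weights. With $N_P$ examples, $N_I$ inputs and one output, almost every learning set requires exactly $2\lceil N_P/N_I\rceil$ units beyond those needed by the rule. With $N_S$ outputs, we give lower and upper bounds that differ only by rounding. For Gaussian inputs with $N_I\to\infty$, $N_P/N_I\to\alpha$ and fixed numbers of hidden and output units, we find the exact value of $\alpha$ above which the training error and the error on the rule cannot both vanish. In Bayesian linear regression with Gaussian inputs, prior and noise, and with $\alpha$ not an integer, an interpolating network can be asymptotically Bayes-optimal if and only if it has at least $2\lceil\alpha\rceil+1$ hidden units.

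## 1 RELATED WORKS

Elisseeff and Paugam-Moisy [7] bound the size of a hidden layer for exact learning. Counting weights shows that about $N_PN_S/(N_I+N_S)$ units are necessary. Local inversion, followed by a doubling of the network, shows that $2N_S\lceil N_P/(N_I+N_S)\rceil$ are sufficient. The same factor 2 appears in [11], and [16] is an earlier study of sigmoid interpolation. The conclusion of [7] warns that exact learning of noisy examples usually leads to overfitting. We ask from which size on this can be avoided.

Interpolation of noise is now known to be sometimes harmless [1, 3, 9, 10, 12]. For models that are linear in their $w$ weights, this takes heavy overparameterization: with Gaussian features, even the best interpolator has an excess risk of order at least $N_P/w$ [13]. The compatibility of a rule with memorized exceptions is analysed in [8] for linear, random-feature and kernel models. For trained hidden layers, Bubeck and Sellke [6] bound the Lipschitz constant of an interpolator from below, which does not prevent it from having a small risk.

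Our upper bounds build on Baum's idea [2] of enclosing $N_I$ examples in a thin slab. It was used in [5] to fit real targets with $4\lceil N_P/N_I\rceil$ rectifier units. The new point on this side is the sharing of slabs between outputs.

The main contribution is the converse: no use of the hidden units is more economical than thin slabs. The difficulty is that weights may diverge and cancel one another, so that the set of networks is not closed [14]. We know of no earlier sharp threshold for harmless interpolation in this setting.

Section 2 sets up the problem and Section 3 states and proves the results. Section 4 discusses them and treats rectifier units.

## 2 THE NETWORK AND THE RULE

### 2.1 ARCHITECTURE AND NOTATIONS

A *network* with $N_H$ hidden units is a map from $\mathbb R^{N_I}$ to $\mathbb R^{N_S}$ of the form

$$g(x)=v_0+\sum_{h=1}^{N_H}v_h\tanh z_h(x),$$

where $v_h\in\mathbb R^{N_S}$ and each $z_h$ is affine. Logistic units give the same maps. Unlike [7], we include biases.

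A *learning set* consists of $N_P$ pairs $(d_p,t_p)$. A network is *exact* if $g(d_p)=t_p$ for all $p$. The inputs are in *general position* if any $N_I+1$ or fewer of them are affinely independent.

### 2.2 HARMLESS EXACT LEARNING

A *rule* is a measurable map $\phi:\mathbb R^{N_I}\to\mathbb R^{N_S}$. With $\gamma$ the standard Gaussian measure, put

$$e(g,\phi)=\int\min(1,|g-\phi|^2)\,d\gamma,\qquad \hat e(g)=\frac1{N_P}\sum_p\min(1,|g(d_p)-t_p|^2).$$

The truncation only strengthens the lower bounds. The quantity $\sqrt e$ is a distance for convergence in measure.

The *width* $N_0$ of a rule is the least number of hidden units with which $e(g,\phi)$ can be made arbitrarily small. *Harmless exact learning* with $N_H$ units means that $e(g,\phi)$ can be made arbitrarily small by exact networks with $N_H$ units.

A sequence of rules indexed by $N_I$ has width $N_0$ if $\inf_g e(g,\phi)$ tends to 0 for $N_0$ units and is eventually bounded away from 0 for fewer units. The zero rule has width 0. For unit vectors $\beta$, the rules $\beta\cdot x$ and $\operatorname{sign}(\beta\cdot x)$ have width 1.

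## 3 FUNDAMENTAL RESULTS

### 3.1 PROPERTY OF GROUPS OF STEEP UNITS

A group of $r+1$ steep units along a common hyperplane can move the outputs at $N_I$ examples in $r$ directions, with almost no effect elsewhere.

**Lemma 1** *Let the inputs be in general position. Let $S_1,\dots,S_C$ be sets of at most $N_I$ indices, and $r_1,\dots,r_C$ positive integers. Suppose that the rows of every $N_P\times N_S$ matrix $Y$ in a closed ball of positive radius centred at $Y^0$ can be written*

$$y_p=\sum_{c:\,p\in S_c}\ \sum_{i=1}^{r_c}u_{pci}\,a_{ci},\tag{1}$$

*with $u_{pci}\in\mathbb R$ and $a_{ci}\in\mathbb R^{N_S}$ continuous in $Y$. Then there is a uniformly bounded sequence of networks with $\sum_c(r_c+1)$ units which take the value $y^0_p$ at every $d_p$ and tend to 0 almost everywhere.*

*Proof.* By general position, there is a non-constant affine function $\ell_c$ that vanishes at $d_p$ exactly when $p\in S_c$. Take $U$ larger than all the $|u_{pci}|$ on the ball. Choose affine functions $\mu_{ci}$, continuous in $Y$, with $\tanh\mu_{ci}(d_p)=u_{pci}/U$ for $p\in S_c$. The network

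$$g_{\lambda,Y}=U\sum_{c,i}a_{ci}\big[\tanh(\lambda\ell_c+\mu_{ci})-\tanh(\lambda\ell_c)\big]$$

has the required size and is uniformly bounded. At $d_p$ with $p\in S_c$, the bracket equals $u_{pci}/U$. Wherever $\ell_c\ne0$, it tends to 0 as $\lambda\to\infty$, uniformly in $Y$.

The matrix $Z_\lambda(Y)$ of outputs on the learning set therefore tends to $Y$ uniformly. For large $\lambda$, the continuous map $Y\mapsto Y^0+Y-Z_\lambda(Y)$ sends the ball into itself. At a Brouwer fixed point, $Z_\lambda(Y)=Y^0$. ∎

### 3.2 DEFINITION AND THEOREMS

**Theorem 1** *Let $\phi$ be a rule of finite width $N_0$. For almost every learning set, harmless exact learning obeys the following bounds, where $r$ ranges over the integers from 1 to $\min(N_I,N_S)$.*

**Lower Bound** $\quad\displaystyle N_H\ge N_0+\min_r\Big(N_S+\frac{N_S}{r}\Big)\frac{N_P}{N_I+N_S-r}\quad$ *is necessary.*

**Upper Bound** $\quad\displaystyle N_H=N_0+\min_r\Big(N_S+\Big\lceil\frac{N_S}{r}\Big\rceil\Big)\Big\lceil\frac{N_P}{N_I+N_S-r}\Big\rceil\quad$ *is sufficient.*

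*For $N_S=1$, the least size is exactly $N_0+2\lceil N_P/N_I\rceil$.*

Theorem 1 concerns a fixed learning set. The next theorem shows that the obstruction persists in high dimension, even for approximate fits.

**Definition 1** *Given positive integers $r_1,\dots,r_C$, call $J\subset\{1,\dots,C\}$ full if $\sum_{c\in J}r_c\ge N_S$. A packing gives weights $\pi_J\ge0$ to the full sets, with $\sum_{J\ni c}\pi_J\le1$ for every $c$. The capacity $\alpha_{N_S}(k)$ is the largest total weight of a packing, over all lists with $\sum_c(r_c+1)\le k$. It is 0 if there is no full set.*

Every packing satisfies $N_S\sum_J\pi_J\le\sum_c\min(r_c,N_S)\le kN_S/(N_S+1)$. Comparing with the choice $r_c=N_S$ gives

$$\Big\lfloor\frac{k}{N_S+1}\Big\rfloor\le\alpha_{N_S}(k)\le\frac{k}{N_S+1}.$$

For one output, the total weight is at most $C$, so $\alpha_1(k)=\lfloor k/2\rfloor$.

**Theorem 2** *Let $N_I\to\infty$ and $N_P/N_I\to\alpha\in(0,\infty)$, with $N_S$ and $N_H$ fixed. Let the inputs be independent with law $\gamma$, and let $t_p=\phi(d_p)+\xi_p$. Assume that the rules form a deterministic sequence of width $N_0\le N_H$. Assume that the $\xi_p$ are independent of each other and of the inputs, with a fixed common density. Put $\alpha_c=\alpha_{N_S}(N_H-N_0)$.*

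**Lower Bound** *If $\alpha>\alpha_c$, there is $\theta>0$ such that, with probability tending to 1, every network with $N_H$ units satisfies $\hat e(g)+e(g,\phi)\ge\theta$.*

**Upper Bound** *If $\alpha<\alpha_c$, then for large $N_I$ there are almost surely exact networks with $N_H$ units and $e(g,\phi)\to0$.*

In both theorems the network may be chosen with knowledge of the rule. The corollary concerns a rule that must itself be learnt.

**Corollary 1** *In the same limit and with the same inputs, let $N_S=1$ and $t_p=\beta\cdot d_p+\xi_p$. Here $\beta\sim\mathcal N(0,I/N_I)$ is unknown, $\xi_p\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all variables are independent. Define the risk of $g$ as the posterior mean of $\int(g-\beta\cdot x)^2d\gamma$. Suppose that $\alpha$ is not an integer.*

*If $N_H\ge2\lceil\alpha\rceil+1$, an exact network obtained from the learning set alone has the Bayes risk up to $o(1)$. If $N_H\le2\lceil\alpha\rceil$, then with probability tending to 1 every exact network exceeds the Bayes risk by a fixed positive constant.*

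### 3.3 PROOF OF THE UPPER BOUNDS

Take networks $g^*$ with $N_0$ units and $e(g^*,\phi)\to0$. We add to each a network from Lemma 1 that fits the residuals $y^0_p=t_p-g^*(d_p)$. It remains to find the decomposition (1).

*Theorem 1.* For almost every learning set, the inputs are in general position and, for each of the countably many $g^*$, any $N_S$ residuals are linearly independent.

Cut the examples into $\lceil N_P/(N_I+N_S-r)\rceil$ blocks of size at most $N_I+N_S-r$. In each block choose $N_S$ *pivots*, or take all its examples if it has fewer. At most $N_I-r$ other examples remain in the block.

Split the pivots of a block into at most $\lceil N_S/r\rceil$ groups of size at most $r$. For a group $c$, let $S_c$ consist of its pivots and all the non-pivots of the block. Then $|S_c|\le N_I$. Let the vectors $a_{ci}$ be the rows of $Y$ at the pivots of the group.

A pivot row is one of the vectors of its own group. A non-pivot belongs to all the sets $S_c$ of its block, and their vectors together form a basis when $Y$ is near $Y^0$. This gives (1), with at most $N_S+\lceil N_S/r\rceil$ units per block.

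*Theorem 2.* Take a packing of total weight $\alpha_c>\alpha$. For large $N_I$ we have $\sum_J\lfloor\pi_JN_I\rfloor\ge N_P$. Each example $p$ can thus receive a full set $J(p)$ in such a way that every $S_c=\{p:c\in J(p)\}$ has at most $N_I$ elements. Fix vectors $a_{ci}$ of which any $N_S$ are independent. Those available to an example span $\mathbb R^{N_S}$, so (1) holds with coefficients linear in $Y$. ∎

### 3.4 NETWORKS THAT TEND TO ZERO

We first prove two inequalities whose constants do not depend on the output weights. They use the linear recurrence satisfied by an exponential sum, in the spirit of Turán's method [17].

**Lemma 2** *Let $G$ be a network with at most $M$ units, and put $K=2^M$.*

*(i) Suppose that each unit has a sign $\epsilon_h$ such that $\epsilon_hz_h\ge-b$ at all the points $x+ku$, $|k|\le K$. Then*

$$|G(x)|\le(1+e^{2b})^M\sum_{0<|k|\le K}|G(x+ku)|.\tag{2}$$

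*(ii) Suppose that $G=\sum_hv_h(\tanh z_h-1)$, with $z_h(x-Ku)\ge0$ and $z_h(x+u)-z_h(x)\ge\Lambda\ge0$ for all $h$. Then*

$$|G(x)|\le2^M\big((1+e^{-2\Lambda})^K-1\big)\max_{1\le k\le K}|G(x-ku)|.\tag{3}$$

*Proof.* Put $D=\prod_h(1+e^{-2\epsilon_hz_h})$. At the points considered, $1\le D\le(1+e^{2b})^M$. The product $DG$ is a combination of the functions $\exp(-2\sum_{h\in I}\epsilon_hz_h)$, where $I$ ranges over the sets of units. Hence, for $k\in\mathbb Z$,

$$f_k=(DG)(x+ku)=\sum_Ic_I\rho_I^k,\qquad\rho_I>0.$$

The coefficients $Q_j$ of $\prod_I(X-\rho_I)$ satisfy $\sum_jQ_jf_{k+j}=0$ for every $k$. Choose $k$ so that a coefficient of largest modulus multiplies $f_0$. This gives $|f_0|\le\sum_{0<|k|\le K}|f_k|$, and (2) follows.

For (ii), take $\epsilon_h=1$ and $b=0$. The term $I=\emptyset$ is absent, and every other $\rho_I$ is at most $e^{-2\Lambda}$. The moduli of the non-leading coefficients of $\prod_{I\ne\emptyset}(X-\rho_I)$ add up to at most $(1+e^{-2\Lambda})^K-1$. Solving the recurrence for its last term gives (3). ∎

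Now consider a sequence of networks $G$ with $M$ units on a fixed space $\mathbb R^n$. The index of the sequence is omitted. After passing to a subsequence, each $z_h$ either converges, or has coefficient norm $\|z_h\|\to\infty$ with $z_h/\|z_h\|\to\ell_h$. If $\ell_h$ is non-constant, we call the unit *steep*, and the hyperplane $\ell_h=0$ its *wall*.

Since tanh is odd, we may assume that all the units with a given wall $W$ have the same limit $\ell_W$. Let $q_W$ be their number, $G_W$ the sum of their terms $v_h\tanh z_h$, and $V_W$ the sum of their vectors $v_h$.

**Proposition 1** *Suppose that $G\to0$ in measure. Then:*

*(i) For every wall $W$, $V_W\to0$, and $G_W\to0$ locally uniformly outside $W$.*

*(ii) $G-\sum_WG_W\to0$ locally uniformly on $\mathbb R^n$.*

*(iii) There are subspaces $A_W\subset\mathbb R^{N_S}$, varying along the sequence, with $\dim A_W\le q_W-1$ and the following property. For every $\varepsilon>0$, uniformly for $x$ in a bounded set,*

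$$\operatorname{dist}\Big(G(x),\sum_{W:\ \operatorname{dist}(x,W)\le\varepsilon}A_W\Big)\to0.$$

*Proof.* **Step 1: convergence to 0 in measure is locally uniform outside the walls.** Take a closed ball of radius $2\rho$ that meets no wall. On this ball, each $z_h$ is either bounded along the sequence or eventually of constant sign. So (2) eventually holds there with a fixed $b$.

Let $x$ be any sequence of points in the concentric ball of radius $\rho$. Let $u$ be uniformly distributed in the ball of radius $\rho/K$ about 0. For $k\ne0$, the point $x+ku$ has a uniformly bounded density, so the right side of (2) tends to 0 in probability. Its left side does not depend on $u$. Hence $G(x)\to0$.

**Step 2: each group vanishes separately.** Choose $x_0\in W$ lying on no other wall, and $u$ with $\ell_W(x_0+u)>0$. Restrict all functions to the line $x_0+\tau u$. Take $u$ so short that the segment $|\tau|\le L=8K^2+2$ meets no other wall. By Step 1, $G\to0$ uniformly for $1\le|\tau|\le L$. Put

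$$E(\tau)=G_W(\tau)-\operatorname{sign}(\tau)V_W,\qquad m=\sup_{1\le|\tau|\le2}|E(\tau)|.$$

For the units of the group, the slopes of the $z_h$ tend to $+\infty$, and eventually $z_h(-1)<0<z_h(1)$. Apply (3) with step $1/K$ to $E(\tau)$ and to $-E(-\tau)$, for $\tau\ge2$. It gives $\sup_{|\tau|\ge2}|E|\le o(1)\sup_{|\tau|\ge1}|E|$. Both suprema are finite, so

$$\sup_{|\tau|\ge2}|E(\tau)|\le o(1)\,m.\tag{4}$$

The rest of the network, $R=G-G_W$, has no wall on the segment. For $a\in[-2,2]$, apply (2) to the network $\tau\mapsto R(\tau+a)-R(\tau+2)$, at $\tau=0$ and with step 8. This network has at most $2M$ units, and the constant in (2) is uniform in $a$ and along the sequence.

For $0<|k|\le K^2$, the points $8k+a$ and $8k+2$ have the same sign and modulus between 6 and $L$. At these points $R=-G_W+o(1)$. The terms $V_W$ cancel in the difference, and (4) bounds what remains. Therefore

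$$\sup_{|a|\le2}|R(a)-R(2)|\le o(1)(m+1).$$

It follows that any two values of $G_W$ on the set $1\le|\tau|\le2$ differ by at most $o(1)(m+1)$. Compare $\tau\in[1,2]$ with $2$, compare $\tau\in[-2,-1]$ with $-2$, and use (4). We obtain $m\le o(1)(m+1)$, so $m\to0$. Comparing $2$ with $-2$ then gives $V_W\to0$.

Thus $G_W(\tau)\to0$ whenever $|\tau|\ge1$. The vector $u$ can be arbitrarily short and the line can have any direction transverse to $W$. So $G_W\to0$ at every point outside $W$. Step 1, applied to $G_W$, completes (i).

**Step 3.** The networks $G-\sum_WG_W$ tend to 0 in measure and have no wall, so Step 1 gives (ii). For (iii), choose a unit $h_0$ in the group of $W$, and let $A_W$ be spanned by the other vectors $v_h$ of the group. Then

$$G_W=V_W\tanh z_{h_0}+\sum_{h\ne h_0}v_h(\tanh z_h-\tanh z_{h_0}),$$

which is everywhere within $|V_W|$ of $A_W$. Together with (i) and (ii), this proves (iii). ∎

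### 3.5 PROOF OF THE LOWER BOUNDS

Suppose that networks $g$ with $N_H$ units and networks $g^*$ with $N_0$ units both approach the rule. We shall apply Proposition 1 to $G=g-g^*$.

Call a wall *free* if its group contains no unit of $g^*$. Denote the free walls by $W_c$ and the sizes of their groups by $q_c$. By Proposition 1(i), deleting these groups from $g$ leaves networks that still approach the rule. The definition of the width then gives

$$\sum_cq_c\le N_H-N_0.\tag{5}$$

#### 3.5.1 Case of fixed dimensions

Fix in advance a sequence $g^*$ that converges to $\phi$ almost everywhere and whose walls are defined. For almost every learning set, the inputs are in general position, avoid these walls, and satisfy $g^*(d_p)\to\phi(d_p)$.

Let the networks $g$ be exact. Then $G(d_p)\to y_p=t_p-\phi(d_p)$. Apply Proposition 1(iii) with $\varepsilon$ smaller than every non-zero distance from an input to a wall. It shows that the matrix $Y$ of the $y_p$ is a limit of sums $\sum_cY_c$. The non-zero rows of $Y_c$ correspond to inputs on $W_c$, of which there are at most $N_I$. Its rank is at most

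$$r_c=\min(q_c-1,N_I,N_S).$$

For given rows and ranks, these sums form a semialgebraic set of dimension at most $\sum_cr_c(N_I+N_S-r_c)$. Its closure has the same dimension [4, §2.8]. There are finitely many choices of rows and ranks. Hence, unless $Y$ lies in a fixed null set,

$$N_PN_S\le\sum_cr_c(N_I+N_S-r_c)\le\Big(\sum_cq_c\Big)\max_r\frac{r(N_I+N_S-r)}{r+1}.$$

With (5), this is the lower bound of Theorem 1. (A related count of degrees of freedom is used for sparse dictionaries in [15].)

For $N_S=1$, almost every learning set has $y_p\ne0$ for all $p$. Every input must then lie on a free wall with $q_c\ge2$. At least $\lceil N_P/N_I\rceil$ such walls are needed, which matches the upper bound. ∎

#### 3.5.2 Case of high dimension

Fix deterministic networks $g^*$ with $e(g^*,\phi)\to0$, and put $y_p=t_p-g^*(d_p)$. For every $\delta>0$ there is $\varepsilon>0$ such that the following hold with probability tending to 1.

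- **(a)** $\sum_p(u\cdot d_p)^2\le BN_P$ for all unit vectors $u$, where $B$ depends only on $\alpha$.
- **(b)** Every hyperplane is within distance $\varepsilon$ of at most $(1+\delta)N_I$ inputs.
- **(c)** At most $\delta N_P$ inputs are within $2\varepsilon$ of a hyperplane $z_h=0$ of a unit of $g^*$ with $|\nabla z_h|\ge1$.
- **(d)** Every proper linear subspace of $\mathbb R^{N_S}$ is within $\varepsilon$ of at most $\delta N_P$ residuals $y_p$.

Property (a) is the usual bound on the norm of a Gaussian matrix [18], and (c) is the law of large numbers.

For (d), the noise has a density, so $\sup_{|a|=1}\Pr(|a\cdot\xi|\le2\varepsilon)\to0$ as $\varepsilon\to0$. The uniform law of large numbers for slabs in $\mathbb R^{N_S}$ [18] transfers this bound to the sample. By Markov's inequality, the fraction of indices with $|y_p-\xi_p|>\varepsilon$ tends to 0 in probability.

For (b), assume (a), and suppose that $|u\cdot d_p-b|\le\varepsilon\le1$ for more than $(1+\delta)N_I$ indices, with $|u|=1$. Then $|b|$ is bounded by a constant. Replace $u$ and $b$ by nearest points $u'$ and $b'$ of $\varepsilon$-nets. By (a), for a constant $L=L(\alpha,\delta)$, at most $\delta N_I/2$ indices have $|(u-u')\cdot d_p|>L\varepsilon$. So at least $(1+\delta/2)N_I$ indices satisfy $|u'\cdot d_p-b'|\le(L+2)\varepsilon$. The probability that this happens for some $(u',b')$ is at most

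$$O(1/\varepsilon)\,(3/\varepsilon)^{N_I}\,2^{N_P}\,\big((L+2)\varepsilon\big)^{(1+\delta/2)N_I},$$

which tends to 0 if $\varepsilon$ is small enough.

By a diagonal choice, there are events of probability tending to 1 on which, for each $\delta=1/j$, properties (a)–(d) hold for all large $N_I$. Suppose that no $\theta>0$ works on these events. Then, along a subsequence, there are learning sets in these events and networks $g$ with $\hat e(g)+e(g,g^*)\to0$. We show that this forces $\alpha\le\alpha_c$. The rest of the argument is deterministic.

The network $G=g-g^*$ depends on $x$ only through $\Pi x$, where $\Pi$ has $n=N_H+N_0+1$ orthonormal rows. The image of $\gamma$ under $\Pi$ is the standard Gaussian measure on $\mathbb R^n$. Viewed on this fixed space, $G$ tends to 0 in measure. So Proposition 1 and (5) apply.

Fix $\delta=1/j$ and its $\varepsilon$. For large $N_I$, discard three sets of at most $\delta N_P$ examples each:

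1. those with $|\Pi d_p|^2>nB/\delta$, which are few by (a);
2. the remaining ones with $\Pi d_p$ within $\varepsilon$ of a non-free wall, which are few by (c), since such a wall is a limit of hyperplanes $z_h=0$ of steep units of $g^*$;
3. those with $|G(d_p)-y_p|>\varepsilon/2$, which are few since $\hat e(g)\to0$.

Keep only the free walls with $q_c\ge2$, since the others have $A_W=\{0\}$, and put $r_c=q_c-1$. For a remaining example, let $J(p)$ be the set of these walls within $\varepsilon$ of $\Pi d_p$.

By Proposition 1(iii), for large $N_I$ every remaining $y_p$ is within $\varepsilon$ of $\sum_{c\in J(p)}A_{W_c}$. If $J(p)$ is not full, this subspace is proper. By (d), this happens for at most $2^{N_H}\delta N_P$ examples.

For a full set $J$, put

$$\pi_J=\frac{\#\{p:J(p)=J\}}{(1+\delta)N_I}.$$

By (b), these weights form a packing. By (5), its total weight is at most $\alpha_c$. Hence

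$$\alpha_c\ge\alpha\,\frac{1-(3+2^{N_H})\delta}{1+\delta}.$$

Letting $\delta\to0$ completes the proof of Theorem 2. ∎

#### 3.5.3 Case of an unknown linear rule

Let $\mathcal D$ be the input matrix, $\mathcal T$ the vector of targets, and $\Sigma=\mathcal D\mathcal D^T/N_I+\sigma^2I$. Given $\mathcal D$, we have $\mathcal T\sim\mathcal N(0,\Sigma)$. The posterior mean of $\beta$ is $\hat\beta=\mathcal D^T\Sigma^{-1}\mathcal T/N_I$, and the risk of $g$ exceeds the Bayes risk by $\int(g-\hat\beta\cdot x)^2d\gamma$.

Put $g^*=\lambda\tanh(\hat\beta\cdot x/\lambda)$. Take $\lambda>|\hat\beta|$ so large that $g^*$ is within $1/N_I$ of $\hat\beta\cdot x$, both in $L^2(\gamma)$ and at every input. Lemma 1 makes $g^*$ exact with $2\lceil N_P/N_I\rceil$ more units. By bounded convergence, the change can be arbitrarily small in $L^2(\gamma)$. This proves the first claim.

For the second claim, we check what §3.5.2 requires, with $N_0=1$. Properties (a) and (b) concern only the inputs, and (c) is void. Under (a), $\Sigma\preceq B'I$ for a constant $B'$.

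Given $\mathcal D$, the vector $\mathcal T-\mathcal D\hat\beta=\sigma^2\Sigma^{-1}\mathcal T$ is Gaussian with covariance at least $(\sigma^4/B')I$. It is thus distributed as the sum of two independent vectors, one of which has independent $\mathcal N(0,\sigma^4/B')$ entries. This gives (d).

Given $\mathcal D$, the vector $\hat\beta$ is centred Gaussian with covariance $\mathcal D^T\Sigma^{-1}\mathcal D/N_I^2\preceq I/N_I$. So $|\hat\beta|^2$ has variance at most $2/N_I$. Its mean is at least $\|\mathcal D\|_F^2/(B'N_I^2)$, which tends to $\alpha/B'$ in probability. With probability tending to 1, $g^*$ therefore stays at a fixed positive distance from the constants. This justifies (5) and also rules out $N_H=0$.

For $1\le N_H\le2\lceil\alpha\rceil$, we have $\alpha_1(N_H-1)\le\lceil\alpha\rceil-1<\alpha$. The argument of §3.5.2 then bounds $e(g,g^*)$ away from 0 for all exact networks. ∎

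## 4 DISCUSSION

**The factor 2.** For $r=1$, the upper bound of Theorem 1 adds $2N_S\lceil N_P/(N_I+N_S-1)\rceil$ units. Up to a shift in the denominator, this is the bound of [7]. With one output, the doubling is therefore exactly the price of harmlessness.

With several outputs the price falls. We have

$$\frac{r(N_I+N_S-r)}{r+1}=N_I+N_S+2-(r+1)-\frac{N_I+N_S+1}{r+1}.$$

If $N_S^2\le N_I+1$, the best choice is $r=N_S$. If also $N_I$ divides $N_P$, both bounds equal $N_0+(N_S+1)N_P/N_I$.

If instead $N_I$, $N_S$ and $N_P/(N_I+N_S)$ all tend to infinity, take $r=\lfloor\sqrt{\min(N_I,N_S)}\rfloor$. The number of added units is then $(1+o(1))N_PN_S/(N_I+N_S)$, which is asymptotically the counting bound of [7].

**The transfer function.** Lemma 1 holds for every non-constant $C^1$ function $f$ with finite limits at $\pm\infty$, and hence for the $\mathcal H$-functions of [7]. Choose $z_0$ with $f'(z_0)\ne0$, use $f(\lambda\ell_c+z_0)$ as the subtracted unit, and invert $f$ locally with $U$ large.

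The lower bounds depend on the transfer function. Proposition 1 fails for Gaussian units, since a single steep Gaussian unit is already negligible outside its wall. Rectifiers, on the contrary, pay at least a factor 2 for every fixed number of outputs.

**Theorem 3** *Replace $\tanh z$ by $z_+=\max(0,z)$, take the zero rule, and put $\kappa=\max(3,2N_S)$. In the setting of Theorem 2, its lower-bound conclusion holds whenever $N_H<\kappa\alpha$. Conversely, $\kappa(N_P/N_I+8)$ units suffice for harmless exact learning of any targets on inputs in general position.*

*Proof.* Follow §3.5.2 with $g^*=0$, replacing Proposition 1 as follows. By homogeneity, normalize each $z_h$ and assume that it converges. Non-constant limits define the walls.

Since $z_+=(z+|z|)/2$, on a bounded set $G$ is eventually an affine map plus terms $G_W=\sum_hv_h|z_h|$, after rescaling the $v_h$. Orient the units of each wall alike, and put $L_W=\sum_hv_hz_h$.

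On a closed ball avoiding the walls, $G$ eventually agrees with an affine map, which must tend to 0. The maps on the two sides of $W$ differ by $2L_W$, so $L_W\to0$. Thus $G_W\to0$ locally uniformly outside $W$, and the remaining affine map tends to 0. Moreover,

$$G_W(x)=L_W(x)-2\sum_{z_h(x)<0}v_hz_h(x)=-L_W(x)+2\sum_{z_h(x)>0}v_hz_h(x).$$

So $G_W(x)$ is within $o(1)$ of the span of at most $q_W/2$ of its vectors $v_h$. Subsets of all the vectors have at most $2^{N_H}$ spans. By (d), all but $O(\delta N_P)$ examples need at least $N_S$ vectors from nearby walls. Summing over the examples with (b) and letting $\delta\to0$ gives $N_S\alpha\le N_H/2$.

For $N_S=1$, a group of at most two units tends to 0 on all bounded sets. Indeed, $|G_W|\le|L_W|$ if it has one unit or if $v_1v_2\le0$. If $v_1v_2>0$, then $L_W\to0$ forces $v_1,v_2\to0$. Hence $\alpha\le N_H/3$.

For the converse, split the outputs into sets of two or three, unless $N_S=1$. For each set, sort the examples by the signs of their targets. This gives at most $N_P/N_I+8$ batches of at most $N_I$ examples with constant signs. Changing the signs of the output weights, we may assume that the targets $y_1,y_2,y_3$ are non-negative.

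Let $\ell$ vanish on the batch and at no other input, and put $z_k=\lambda\ell+\mu-k\mu'$ for $0\le k\le3$. Choose the affine functions $\mu,\mu'$ so that $\mu=y_1+2y_2$ and $\mu'=y_1+y_2$ on the batch. There,

$$(z_0)_+-2(z_1)_++(z_2)_+=y_1,\qquad(z_1)_+-2(z_2)_++(z_3)_+=y_2.$$

A third output costs two more units, through

$$(z_0+\mu'')_++(z_0-\mu'')_+-2(z_0)_+=(|\mu''|-|z_0|)_+,$$

with $\mu''=|z_0|+y_3$ on the batch. For $N_S=1$, use this last expression alone, with $z_0=\lambda\ell$. At any point where $\ell\ne0$, all these expressions vanish for large $\lambda$. ∎

## 5 CONCLUSION

For tanh networks with one output and almost every learning set, exact learning without overfitting costs $2\lceil N_P/N_I\rceil$ hidden units in addition to those of the rule. In the Gaussian limit with $N_S$ fixed, it costs $(N_S+1)\alpha$ units up to rounding, that is, $1+1/N_S$ weights per real number stored. Linear models with Gaussian features need an unbounded number of weights per target to achieve the same thing [13].

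The proof also describes all the networks that succeed. Along a subsequence, they split into a part that computes the rule and groups of steep units that store the noise. Deleting these groups preserves the rule, so no unit can be saved by making it serve both purposes.

The results have three limits. The constant $\theta$ comes from compactness and is not explicit. Nothing is claimed about the size of the unavoidable error when $N_P/N_I\to\infty$. Finally, the networks that reach the bounds have large input weights, and we do not know whether gradient descent finds them.

## References

[1] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.*, 117:30063–30070, 2020.

[2] E. B. Baum. On the capabilities of multilayer perceptrons. *J. of Complexity*, 4:193–215, 1988.

[3] M. Belkin, A. Rakhlin and A. B. Tsybakov. Does data interpolation contradict statistical optimality? In *AISTATS*, 2019.

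[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

[6] S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806, 2021.

[7] A. Elisseeff and H. Paugam-Moisy. Size of multilayer networks for exact learning: analytic approach. In *Advances in Neural Information Processing Systems 9*, 1996.

[8] G. Farné, F. Boncoraglio and L. Zdeborová. The rules-and-facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579, 2026.

[9] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*, 2023.

[10] G. Kornowski, G. Yehudai and O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141, 2023.

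[11] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[12] A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. arXiv:2007.12826, 2020.

[13] V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139, 2019.

[14] P. Petersen, M. Raslan and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 21:375–444, 2021.

[15] M. Sitharam, M. Tarifi and M. Wang. An incidence geometry approach to dictionary learning. In *Canadian Conference on Computational Geometry*, 2014.

[16] E. D. Sontag. Feedforward nets for interpolation and classification. *J. Comp. Syst. Sci.*, 45:20–48, 1992.

[17] P. Turán. *On a New Method of Analysis and its Applications*. Wiley, 1984.

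[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
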